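# The Dimension of Optimal Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dimensions of a continuous state an optimal information design transmits, allowing for non-linear, state-dependent preferences and for public or private signals. First, we find two quadratic forms that take over the role played by the Hessian of the sender's utility in moment persuasion. Second, we prove that their indices bound the dimension of every optimal design from below and from above, and that the bounds meet under a rank condition. This answers a question of Malamud, Cieslak and Schrimpf. The method has three further consequences, for arbitrary prior densities with finite variance:

1. With enough state variables, generic preferences lead to actions with a full-dimensional density.
2. In games with linear best responses and one shock per action, a sender whose utility is uniformly convex in each player's action separately has a unique optimal policy. It is deterministic and one-to-one, and it tells each player one coordinate of the gradient of a convex function.
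3. This policy loses at most one bit of entropy per action, whatever the prior, the network and the objective. The constant is sharp.

For a single action and analytic preferences, we determine the dimension without the rank condition.

## 1 Introduction

We consider a sender who commits to a disclosure rule, as in Kamenica and Gentzkow (2011), when the state has a density on $\mathbb R^L$ and the receivers choose $M$ continuous actions. A basic question is how many dimensions of the state the optimal rule transmits. Malamud, Cieslak and Schrimpf (2021), henceforth MCS, study it through the Hausdorff dimension of the set of induced actions. Their answer concerns moment persuasion, where actions are posterior expectations and the sender's utility depends on actions alone. There the dimension is at most the number of nonnegative eigenvalues of the Hessian of that utility. Their last section asks what replaces this Hessian for general preferences. We identify the replacement, both for public signals and for private signals in games.

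Our starting point is to record each action together with the shadow price of its incentive constraint. In these $2M$ variables, the relevant Hessian $H$ of the sender's Lagrangian always has $M$ positive and $M$ negative eigenvalues. What distinguishes one problem from another is how the state interacts with these directions. Pulling back $-H^{-1}$ to the state space gives a form with $\nu$ positive eigenvalues. Restricting $H$ to the directions whose marginal value is zero in every state gives a form with $\kappa$ negative eigenvalues. Our main result is that every optimal design satisfies
$$\nu\ \le\ \text{dimension}\ \le\ M-\kappa .$$
Under a rank condition the two sides agree. In moment persuasion, they reduce to the eigenvalue count of MCS. For generic preferences and $L\ge 4M$, both equal $M$. Thus the collapse of the action set to a lower dimension does not survive small state-dependent perturbations.

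With private signals, the lower bound depends only on the diagonal blocks of the Hessian. A sender can then benefit from informing every receiver even when her utility is concave in many directions. For games with linear best responses, this leads to an analog of Brenier's (1991) theorem: the optimal policy is a unique invertible map of the state, built from the gradient of a convex function. The sender divides the information among the receivers and destroys none of it. We also prove a sharp bound on how much this map can compress the prior.

Our dimension statements concern the distribution of actions. The lower bound passes to its closed support, but the upper bound need not. When $M\ge2$ and the two bounds differ, we do not determine the exact dimension.

Earlier work on dimension concerns moment persuasion. Rochet and Vila (1994), Rayo and Segal (2010), Tamura (2018), Kramkov and Xu (2022) and Kramkov and Sîrbu (2023) treat quadratic objectives. The last paper proves that the optimum is unique and deterministic for priors with a density. Malamud and Schrimpf (2021) describe the optimal set as a Lipschitz manifold and identify its dimension with the number of positive eigenvalues of the Hessian. Dworczak and Kolotilin (2024) develop the dual theory. For general preferences with a scalar state and action, Kolotilin, Corrao and Wolitzky (2023) obtain a first-order condition that we use in Section 6.

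For private signals, Smolin and Yamashita (2022) use multipliers on incentive constraints to certify optimality. The closest result to Section 4 is due to Miyashita and Ui (2023). Building on Bergemann and Morris (2013), they give conditions under which optimal designs are noise-free and identify the state, assuming a Gaussian prior and a quadratic objective. Their method works with covariance matrices. We need neither assumption.

Two of our tools adapt known ideas. Proposition 3 extends to private signals a variational inequality of Kramkov and Xu (2022) and MCS. The upper bound follows the principle, used by McCann, Pass and Warren (2012), Pass (2012) and MCS, that the signature of a quadratic form limits the dimension of an optimizer. The lower bound rests on a new estimate, inequality (5) below.

## 2 The Model

The state $\omega$ takes values in an open set $\Omega\subset\mathbb R^L$ and has a density $\mu_0$. We do not require $\mu_0$ to be continuous, bounded or positive. Gradients are column vectors.

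### 2.1 Receivers

Receivers are divided into $N$ *audiences*. The members of audience $n$ observe the same signal, and their actions form a vector $a_n\in\mathbb R^{m_n}$. We write $a=(a_1,\dots,a_N)\in\mathbb R^M$. The case $N=1$ is the public-signal model of MCS. Signals are private when each audience has one member.

The map $G=(G_1,\dots,G_N):\mathbb R^M\times\Omega\to\mathbb R^M$ collects the receivers' marginal utilities. The sender's utility is $W(a,\omega)$.

**Assumption 1.** *$W$ and $G$ are $C^2$, and $u^\top D_aG\,u\le-\varepsilon_0|u|^2$ for all $u$ and some $\varepsilon_0>0$. The derivatives $D_aG$, $D_{aa}G$ and $D_{aa}W$ are bounded, and*
$$E\big[\,|W(0,\omega)|+|D_aW(0,\omega)|^2+|G(0,\omega)|^2\big]<\infty .$$

This assumption is maintained throughout.

**Definition 1.** An *information design* is a joint distribution of the state and signals $\sigma_1,\dots,\sigma_N$ under which the state has density $\mu_0$. An *equilibrium* is a square-integrable profile $a=(a_n(\sigma_n))_n$ with $E[G_n(a,\omega)\mid\sigma_n]=0$ for all $n$.

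### 2.2 Optimal Information Design

A design is *optimal* if its equilibrium maximizes $E[W(a,\omega)]$ among all designs. Attach a multiplier $x_n\in\mathbb R^{m_n}$ to the equilibrium condition of audience $n$. Put $z_n=(a_n,x_n)$ and $z=(z_1,\dots,z_N)\in\mathbb R^{2M}$. The Lagrangian and its gradient, which we call the *score*, are
$$\Lambda(z,\omega)=W(a,\omega)+x^\top G(a,\omega),\qquad s_n=D_{z_n}\Lambda=(D_{a_n}\Lambda,\ G_n),\qquad s=(s_1,\dots,s_N).$$

**Lemma 2.** *Every design has a unique equilibrium $a$ and a unique square-integrable multiplier $x=(x_n(\sigma_n))_n$ such that*
$$E[s_n(z,\omega)\mid\sigma_n]=0,\qquad n=1,\dots,N. \tag{1}$$
*An optimal design exists.*

Uniqueness of the equilibrium is standard; see Ui (2016). Equation (1) remains true when we condition on $z_n$ instead of $\sigma_n$.

### 2.3 The Price of a State

Fix an optimal design. Let $\pi$ be the law of $(z,\omega)$, let $\Gamma\subset\mathbb R^{2M}\times\Omega$ be its support, and let $\Omega_0$ be the projection of $\Gamma$ on $\Omega$. Let $Z_n$ be the support of the law of $z_n$, and $Z=\prod_nZ_n$. Define
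$$p(\omega)=\sup_{z\in Z}\Lambda(z,\omega),\qquad c(z,\omega)=p(\omega)-\Lambda(z,\omega).$$
We interpret $p(\omega)$ as the price of state $\omega$, and $c(z,\omega)$ as the cost of sending the messages $z$ in that state.

**Proposition 3.** *For every optimal design:*

*(i) $c=0$ on $\Gamma$.*

*(ii) Fix $n$. Take finitely many $\omega^i\in\Omega_0$, $z^i_{-n}\in\prod_{k\ne n}Z_k$ and weights $\alpha_i>0$. If $y=(a_n,x_n)\in\mathbb R^{2m_n}$ satisfies $\sum_i\alpha_iG_n(a_n,a^i_{-n},\omega^i)=0$, then $\sum_i\alpha_i\,c(y,z^i_{-n},\omega^i)\ge0$.*

Part (i) says that each state receives the best combination of existing messages. Part (ii) says that no new message that an audience would obey is profitable.

## 3 The Index Theorem

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure.

**Definition 4.** A random vector $Y$ has *dimension at least $d$* on an event $\mathcal E$ if $\Pr(\{Y\in\mathcal N\}\cap\mathcal E)=0$ for every Borel set $\mathcal N$ with $\mathcal H^d(\mathcal N)=0$. It has *dimension at most $d$* on $\mathcal E$ if, almost surely on $\mathcal E$, it lies in a fixed countable union of Lipschitz images of $\mathbb R^d$.

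When both hold, the law of $Y$ on $\mathcal E$ has a density with respect to surface measure on countably many $d$-dimensional surfaces. In particular, it has no fractal part.

Define $A_n=E[D_{a_na_n}\Lambda\mid z_n]$, $R_n=-E[D_{a_n}G_n\mid z_n]$, and
$$H_n(z_n)=E[D_{z_nz_n}\Lambda\mid z_n]=\begin{pmatrix}A_n&-R_n^\top\\-R_n&0\end{pmatrix},\qquad H=\operatorname{diag}(H_1,\dots,H_N). \tag{2}$$
By Assumption 1, $R_n$ is invertible, and hence so is $H_n$. The form $H_n$ vanishes on a subspace of dimension $m_n$. It therefore has $m_n$ positive and $m_n$ negative eigenvalues.

**Definition 5.** Let $S_n=D_\omega s_n(z,\omega)$ and $S=D_\omega s(z,\omega)$. The *revelation form* is the $L\times L$ matrix
$$\mathcal D(z,\omega)=-S^\top H^{-1}S=-\sum_nS_n^\top H_n^{-1}S_n, \tag{3}$$
and $\nu(z,\omega)$ is its number of positive eigenvalues. The *neutral directions* of audience $n$ form the subspace
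$$K_n(z_n)=\{v\in\mathbb R^{2m_n}:\ v^\top s_n(z_n,z'_{-n},\omega')=0\ \text{ for all } z'_{-n}\text{ and all }\omega'\in\Omega\}.$$
We put $K=K_1\oplus\dots\oplus K_N$, and let $\kappa(z)$ be the number of negative eigenvalues of the form $H$ restricted to $K$.

Inverting (2) gives
$$h^\top\mathcal Dh=\sum_n\Big(u_n^\top A_nu_n+2u_n^\top D_{a_n\omega}\Lambda\,h\Big),\qquad u_n=R_n^{-1}D_\omega G_n\,h. \tag{4}$$
Here $u_n$ is the response of audience $n$ to news $h$, with the other audiences' actions held fixed. The first term is the sender's taste for variation in that action. The second is her taste for matching it with the state. If $N=1$, the state is fully revealed and $G$ is affine in $\omega$, then $\mathcal D$ is the "information relevance matrix" that MCS obtain in their small-uncertainty limit.

**Theorem 6 (Index theorem).** *For every optimal design and every integer $d\ge0$:*

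*(i) On the event $\{\nu\ge d\}$, the vector $z$ has dimension at least $d$. The same is true of $a$ on the event $\{\nu\ge d,\ \operatorname{rank}D_\omega G=M\}$.*

*(ii) On the event $\{M-\kappa\le d\}$, both $z$ and $a$ have dimension at most $d$.*

The idea behind (i) is the following. Suppose that nearby states $\omega$ and $\omega+h$ receive messages $z$ and $z'$. The sender could take a pool containing $\omega$, substitute $\omega+h$ for it, and send a fresh message. Her gain is proportional to $h^\top\mathcal Dh$, so optimality requires the cost $c(z,\omega+h)$ to be at least of that order. On the other hand, (1) forces this cost to be of second order in $z'-z$. Along directions where $\mathcal D$ is positive, we obtain
$$|h|^2\le C\,|a'-a|\,|z'-z|. \tag{5}$$
Along these directions the state is therefore a Lipschitz function of the messages, which must be at least as rich.

The range of $S$ always lies in $K^\perp$. We call the state *locally rich* at $(z,\omega)$ if this range equals $K^\perp$. For $N=1$, this says that small changes in the state generate every direction spanned by the scores.

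**Corollary 7.** *Wherever the state is locally rich and $H$ is non-degenerate on $K$, we have $\nu=M-\kappa$. There $z$ has dimension exactly $M-\kappa$, and so does $a$ if $\operatorname{rank}D_\omega G=M$. Moreover, if $\nu=M$ almost surely, then $a$ has a density on $\mathbb R^M$.*

If $S$ has rank $2M$, then $\nu=M$, however concave $W$ may be. With enough state variables this is the typical case.

**Corollary 8.** *Let $L\ge4M$, let $W$ and $G$ be $C^3$, and let $E|\omega|^2<\infty$. For Lebesgue-almost every pair $(F,B)$ of $M\times L$ matrices, every optimal design for the primitives $W+a^\top F\omega$ and $G+B\omega$ induces actions with a density on $\mathbb R^M$. The exceptional set of matrices does not depend on the prior or on the division into audiences.*

## 4 Private Persuasion as Optimal Transport

We now specialize to linear best responses. Assume that $E|\omega|^2<\infty$ and
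$$G(a,\omega)=B\omega-Ra,\qquad W(a,\omega)=w(a)+a^\top F\omega, \tag{6}$$
where $R+R^\top$ is positive definite and $w$ is $C^2$ with a bounded Hessian. Then $S$ is constant, and $R_n$ is the $n$-th diagonal block of $R$.

Choose constant symmetric matrices $A_n^0$ with $D_{a_na_n}w\succeq A^0_n$ everywhere. Let $H^0$ and $\mathcal D^0$ be given by (2) and (3) with $A_n^0$ in place of $A_n$. These matrices depend only on the primitives.

**Theorem 9.** *Suppose that $\mathcal D^0$ has $M$ positive eigenvalues. Then there is a map $a(\omega)$ such that $a=a(\omega)$ almost surely under every optimal design, and $a(\omega)$ has a density on $\mathbb R^M$. If also $L=M$, this map is one-to-one on a set of probability one.*

Some such condition is needed. With one common shock and several players, optimal designs can require extraneous noise (Miyashita and Ui, 2023).

The leading case has one shock per action:
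$$G(a,\omega)=\omega-Ra,\qquad W=w(a),\qquad D_{a_na_n}w\succeq\lambda I\ \text{ for all } n\text{ and some }\lambda>0. \tag{7}$$
The shocks may be correlated, and $w$ need not be jointly convex. By (4), $\mathcal D^0$ is positive definite, so all of Theorem 9 applies.

**Theorem 10.** *Under (7), there are a convex function $p:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ and Lipschitz maps $\varphi_n:\mathbb R^{m_n}\to\mathbb R^{m_n}$ such that the unique optimal policy is*
$$x=Dp(\omega),\qquad a_n=\varphi_n(x_n).$$
*It is implemented by showing $x_n$ to audience $n$. With $\varphi(x)=(\varphi_n(x_n))_n$, the state is recovered almost surely from*
$$\omega=Ra+D\varphi(x)^\top\big(R^\top x-Dw(a)\big). \tag{8}$$

Since $p$ is convex, $Dp$ is the optimal transport map for quadratic cost from the prior to the law of $x$. The sender applies this map and hands out its coordinates. A public signal can induce a one-to-one policy only by revealing the state. Hence, unless full disclosure is optimal, every public design is strictly suboptimal.

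The next result quantifies the absence of dimension reduction. We normalize $R_n=I$, so that each action responds one for one to its own expected shock.

**Theorem 11 (One bit per action).** *Assume (7) with $R_n=I$ for all $n$, and let $\rho$ be the density of the optimal action profile. Then*
$$E\left[\left(\frac{\rho(a(\omega))}{\mu_0(\omega)}\right)^{1/M}\right]\le2. \tag{9}$$
*Consequently, if the differential entropy $\operatorname{Ent}(\omega)=-E[\log\mu_0(\omega)]$ is finite, then*
$$\operatorname{Ent}(a)\ge\operatorname{Ent}(\omega)-M\log2 .$$
*For every $M\ge2$, the constant $2$ is best possible in both inequalities.*

## 5 Examples

**Example 12 (Moment persuasion).** Let $N=1$, $G=g(\omega)-a$ and $W=w(a)$. Then $x=Dw(a)$, so $z$ and $a$ have the same dimension. Every direction $(u,0)$ is neutral, $H$ restricts to $D^2w$ on these directions, and $\mathcal D=Dg^\top D^2w\,Dg$.

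The dimension is thus at least the number of positive eigenvalues of $Dg^\top D^2w\,Dg$. It is at most the number of nonnegative eigenvalues of $D^2w$, which is the count in MCS. The Hessian of $w$ governs this model because every change of action is neutral.

**Example 13 (State-contingent stakes).** Keep $N=1$ and $G=g(\omega)-a$. Let $W=w(a)+\sum_{j\in J}a_jf_j(\omega)$ for some $J\subset\{1,\dots,M\}$, and suppose that the Jacobian of $(f,g)$ has rank $|J|+M$. Then $x_j=\partial_jw(a)$ for $j\notin J$. The neutral space is $\{(u,0):u_j=0\text{ for }j\in J\}$, and the state is locally rich.

Delete the rows and columns in $J$ from $D^2w(a)$. Wherever the remaining matrix is non-singular, the dimension of $a$ is $|J|$ plus its number of positive eigenvalues. Each independent stake contributes a dimension, however small the stake is.

**Example 14 (Welfare in networks).** Let each player choose a scalar action to maximize
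$$a_n\Big(\omega_n-\sum_{k\ne n}R_{nk}a_k\Big)-\tfrac12a_n^2 ,$$
where $R_{nn}=1$ and $R+R^\top$ is positive definite. Her expected equilibrium payoff is $\frac12E[a_n^2]$. Any sum of payoffs with positive weights is therefore equivalent to an objective of the form (7). Theorems 9–11 apply to every such network and every prior density with finite variance. This includes industry profit in a linear Cournot market with firm-specific cost shocks.

**Example 15 (Sharpness of Theorem 11).** Let $N=M\ge2$ and $0<r<(M-1)^{-1/2}$. Let $R$ have ones on the diagonal and $r$ elsewhere, and let $\omega$ be centered Gaussian with covariance matrix $R$. Put
$$\theta=1+(M-1)r^2<2,\qquad w(a)=a^\top Ra-\tfrac\theta2|a|^2 .$$
Then (7) holds with $\lambda=2-\theta$. Every equilibrium satisfies $E[a^\top(\omega-Ra)]=0$, so
$$E[w(a)]=E\big[a^\top\omega-\tfrac\theta2|a|^2\big].$$
The integrand is maximized at $a=\omega/\theta$. This is the equilibrium when each player sees her own shock, because $E[(R\omega)_n\mid\omega_n]=\theta\omega_n$. So it is optimal. The left side of (9) equals $\theta$ and the entropy loss is $M\log\theta$, where $\theta$ can be arbitrarily close to $2$.

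## 6 Beyond Rich States

When the state is not locally rich, the sender may gain by pooling distant states in ways that $\mathcal D$ does not detect. For a single action, the dimension is then given by the upper bound of Theorem 6.

**Theorem 16.** *Let $M=1$, let $\Omega$ be connected, and let $W$ and $G$ be real analytic, with $G(a,\cdot)$ non-constant for each $a$. For every optimal design, $a$ has dimension exactly $1-\kappa$ wherever $H$ is non-degenerate on $K$, including where $K=\{0\}$.*

*In particular, suppose there is no $a$ for which $\partial_aW(a,\cdot)$ is a linear combination of $G(a,\cdot)$ and $\partial_aG(a,\cdot)$. Then the action has a density.*

For example, take $G=\omega-a$, $W=a\omega^2-a^2$ and $\Omega=(-\varepsilon,\varepsilon)$ with $\varepsilon<1/2$. Then $\mathcal D=4\omega-2$ is negative everywhere, and so is the information relevance matrix of MCS at zero. Yet the optimal action has a density for every such $\varepsilon$ and every prior density. Counting positive eigenvalues in the small-uncertainty limit can therefore understate the dimension. Whether a comparable exact result holds for $M\ge2$ without local richness remains open.

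# Appendix

We use Alexandrov's theorem in the following form (Villani, 2009, Theorem 14.25). Let $f$ be convex and finite on an open convex set. For almost every $y$ there is a symmetric matrix $D^2f(y)$ such that every subgradient at $y+h$ equals $Df(y)+D^2f(y)h+o(|h|)$, and the corresponding second-order expansion of $f$ holds. It follows that $Df$ is Lipschitz on each of countably many Borel sets covering almost all of the domain.

Constants $C$ may change from line to line.

## A The Model: Proofs

**Proof of Lemma 2.** Write $\Pi v=(E[v_n\mid\sigma_n])_n$. For small $\delta>0$, the map $a\mapsto a+\delta G(a,\omega)$ has a Lipschitz constant $\ell<1$ independent of $\omega$. Equilibria are the fixed points of $a\mapsto\Pi(a+\delta G(a,\omega))$, which is a contraction of $L^2$.

At the equilibrium, the form $(x,u)\mapsto-E[x^\top D_aG\,u]$ is bounded and coercive on the range of $\Pi$, and $D_aW\in L^2$. The Lax–Milgram theorem gives a unique $x$ in that range with $E[u^\top D_a\Lambda]=0$ for all $u$ in that range. This proves (1).

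For existence we need uniform integrability, which we obtain by a device of Meyers (1963). For $q\ge2$,
$$\sum_n|v_n|^q\le|v|^q\le N^{q/2-1}\sum_n|v_n|^q ,$$
so $\Pi$ has norm at most $N^{1/2-1/q}$ on $L^q$. Fix $q>2$ with $\ell N^{1/2-1/q}<1$. Put $g_k=G(0,\omega)\mathbf 1_{\{|G(0,\omega)|>k\}}$ and replace $G$ by $G-g_k$. The new fixed-point map is a contraction of both $L^2$ and $L^q$. Its fixed point $a^k$ satisfies
$$\|a^k\|_q\le Ck,\qquad\|a-a^k\|_2\le C\|g_k\|_2,$$
with $C$ independent of the design. Hence $|a|^2$ is uniformly integrable over all designs. By Assumption 1, so are $W(a,\omega)$ and $G(a,\omega)$.

Along a maximizing sequence, the laws of $(a,\omega)$ are tight. Pass to a weak limit. The value $E[W]$ converges, and the identities $E[G_n(a,\omega)f(a_n)]=0$ for bounded continuous $f$ are preserved. The limit law, with $\sigma_n=a_n$, is an optimal design. Q.E.D.

**Proof of Proposition 3.** Both claims follow from inequalities of the form
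$$\sum_i\alpha_i\Lambda(\tilde z^i,\omega^i)\le\sum_i\alpha_i\Lambda(\hat z^i,\omega^i),\qquad(\hat z^i,\omega^i)\in\Gamma. \tag{10}$$
For (i), there is one term and $\tilde z^1\in Z$, and we call all audiences *old*. For (ii), $\tilde z^i=(y,z^i_{-n})$, and we call audience $n$ *new* and the others old.

*The perturbation.* Fix a small $\delta>0$. Let $\eta_i$ be $\pi$ conditioned on the $\delta$-ball around $(\hat z^i,\omega^i)$. Let $\zeta_i$ be the product of the following measures:

- the state marginal of $\eta_i$;
- for each old audience $k$, the law of $z_k$ conditioned on the $\delta$-ball around $\tilde z_k^i$;
- for a new audience, the point mass at $(a_n^\delta,x_n)$.

Put $\eta=\sum\alpha_i\eta_i$ and $\zeta=\sum\alpha_i\zeta_i$, and choose $a_n^\delta$ so that $\int G_n\,d\zeta=0$. By the monotonicity in Assumption 1, $a_n^\delta$ exists, is unique, and tends to $a_n$ as $\delta\to0$.

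The measures $\eta$ and $\zeta$ have compact support and the same state marginal, and $\eta\le C\pi$. For small $t>0$,
$$\pi_t=\pi+t(\zeta-\eta)\ \ge\ \tfrac12\pi+t\zeta$$
is therefore a probability measure with state marginal $\mu_0$. Regard it as a design with signals $\sigma_k=z_k$. Write its equilibrium as $a+u$, where $a$ is the action coordinate of $z$ and $u_k$ is a function of $z_k$. Let $\|\cdot\|$ be the norm of $L^2(\pi_t)$.

*The equilibrium response.* We have $\int|u|\,d\eta\le C\|u\|$. For an old audience, $\int|u_k|\,d\zeta\le C\|u\|$, because the $z_k$-marginal of $\zeta$ is dominated by a multiple of that of $\pi$. For a new audience, $u_n$ is $\zeta$-almost surely constant, so $\int u_n^\top G_n\,d\zeta=0$. Also $\int|u_n|\,d\zeta\le Ct^{-1/2}\|u\|$, since $\pi_t\ge t\zeta$.

By (1), both $u^\top G$ and $u^\top D_a\Lambda$ integrate to zero under $\pi$. Hence
$$\Big|\int u^\top G(a,\omega)\,d\pi_t\Big|\le Ct\|u\|,\qquad\Big|\int u^\top D_a\Lambda(z,\omega)\,d\pi_t\Big|\le Ct^{1/2}\|u\|. \tag{11}$$
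Since $a+u$ is the equilibrium, $\int u^\top G(a+u,\omega)\,d\pi_t=0$. Monotonicity and (11) give $\varepsilon_0\|u\|^2\le Ct\|u\|$. Thus $\|u\|=O(t)$.

*The value.* By the equilibrium condition, the value of $\pi_t$ is $\int\big(W(a+u,\omega)+x^\top G(a+u,\omega)\big)d\pi_t$. By Assumption 1, the integrand differs from $\Lambda+u^\top D_a\Lambda$ by at most $C|u|^2+C|x|\min(|u|,|u|^2)$. For any $T$ exceeding $|x|$ on the support of $\zeta$, the integral of this error is at most
$$C(1+T)\|u\|^2+C\,\|x\mathbf 1_{\{|x|>T\}}\|_{L^2(\pi)}\,\|u\| .$$
Divide by $t$, let $t\to0$, and then let $T\to\infty$. This shows that the error is $o(t)$. By (11), the value of $\pi_t$ is therefore
$$\int\Lambda\,d\pi+t\int\Lambda\,d(\zeta-\eta)+o(t).$$
The first term is the optimal value, so $\int\Lambda\,d\zeta\le\int\Lambda\,d\eta$. Letting $\delta\to0$ gives (10). Q.E.D.

## B The Index Theorem: Proofs

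A *balanced family* for audience $n$ at $z_n$ is a finite list of points $(z^i,\omega^i)\in\Gamma$ with $z_n^i=z_n$, together with weights $\alpha_i>0$ summing to one, such that
$$\sum_i\alpha_is_n(z^i,\omega^i)=0,\qquad\sum_i\alpha_iD_{z_nz_n}\Lambda(z^i,\omega^i)=H_n(z_n).$$

**Lemma 17.** *There is a Borel set $\Gamma^*\subset\Gamma$ with $\pi(\Gamma^*)=1$ such that, for each $n$, any finitely many points of $\Gamma^*$ with the same $z_n$ belong to a common balanced family for audience $n$.*

**Proof.** Fix regular conditional laws $\pi(\cdot\mid z_n)$, and put $f=(s_n,D_{z_nz_n}\Lambda)$. For almost every $z_n$, the support $\Gamma(z_n)$ of the conditional law lies in the fiber of $\Gamma$ over $z_n$, and $f$ is integrable with mean $\bar f=(0,H_n(z_n))$. Let $\Gamma^*$ consist of the points $(z,\omega)$ such that, for every $n$, these properties hold and $(z,\omega)\in\Gamma(z_n)$. It has probability one.

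The mean $\bar f$ lies in the relative interior of the convex hull of $f(\Gamma(z_n))$. Indeed, consider an affine function that is nonnegative on this hull and nonpositive at $\bar f$. It vanishes at $f$ almost surely, hence at $\bar f$ and, by continuity, on the hull. So no hyperplane separates the two properly.

It follows that, for small $t>0$, we can write $\bar f$ as $t$ times the average of $f$ over the given points plus $1-t$ times a point of the hull. This gives the family. Q.E.D.

We call the points of $\Gamma^*$ *regular*. The next two lemmas bound the cost $c$ from above and from below.

**Lemma 18.** *For every regular $(z,\omega)$ there is $C$ such that, for all $z'\in Z$ with $|z'-z|\le1$,*
$$|s(z,\omega)^\top(z'-z)|+c(z',\omega)\le C\,|a'-a|\,|z'-z| .$$

**Proof.** Put $e=|a'-a|\,|z'-z|$. Since $\Lambda$ is affine in $x$, the Taylor remainders below are $O(e)$.

Fix $n$ and a balanced family containing $(z,\omega)$. As $(z'_n,z^i_{-n})\in Z$, Proposition 3(i) gives $\Lambda(z'_n,z^i_{-n},\omega^i)\le\Lambda(z^i,\omega^i)$. Therefore
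$$s_n(z^i,\omega^i)^\top(z_n'-z_n)\le Ce\qquad\text{for all }i.$$
The left sides average to zero with positive weights, so each is also at least $-Ce$ for a larger $C$. Summing over $n$ gives $|s(z,\omega)^\top(z'-z)|\le Ce$. Finally, $c(z',\omega)=\Lambda(z,\omega)-\Lambda(z',\omega)=-s(z,\omega)^\top(z'-z)+O(e)$. Q.E.D.

**Lemma 19.** *Fix a balanced family for audience $n$. For weights $\beta_i>0$ and states $\tilde\omega^i\in\Omega_0$, put $r=\sum_i\beta_is_n(z^i,\tilde\omega^i)$. As $(\beta_i,\tilde\omega^i)_i\to(\alpha_i,\omega^i)_i$,*
$$\sum_i\beta_i\,c(z^i,\tilde\omega^i)\ \ge\ -\tfrac12r^\top H_n^{-1}r-o(|r|^2).$$

**Proof.** Let $\Phi(y)=\sum_i\beta_i\Lambda(y,z^i_{-n},\tilde\omega^i)$. At the unperturbed parameters, $z_n$ is a critical point of $\Phi$ with invertible Hessian $H_n$. By the implicit function theorem, the perturbed $\Phi$ has a critical point $y$ that tends to $z_n$.

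Since $D\Phi(z_n)=r$, we have $0=r+(H_n+o(1))(y-z_n)$. Thus $y-z_n=-H_n^{-1}r+o(|r|)$, and
$$\Phi(y)=\Phi(z_n)-\tfrac12r^\top H_n^{-1}r+o(|r|^2).$$
The vanishing of the derivative of $\Phi$ in $x_n$ at $y$ is the hypothesis of Proposition 3(ii). Hence $\Phi(y)\le\sum_i\beta_ip(\tilde\omega^i)$. Subtracting $\Phi(z_n)$ completes the proof. Q.E.D.

We use two special cases of this lemma.

First, let $(z,\omega)$ be regular. In a balanced family where it has weight $\alpha$, move only its state, to $\omega+h\in\Omega_0$. Then $r=\alpha S_nh+o(|h|)$, and the left side is $\alpha\,c(z,\omega+h)$. Dividing by $\alpha^2/2$ and summing over $n$ gives
$$h^\top\mathcal D(z,\omega)h\le C\,c(z,\omega+h)+o(|h|^2). \tag{12}$$

Second, move only the weights. The left side is then zero, and each weight can move in either direction. By scaling,
$$r^\top H_n^{-1}r\ge0 \tag{13}$$
for every linear combination $r$ of the scores $s_n$ at regular points with the same $z_n$.

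**Proof of Theorem 6(i).** We may assume $d\ge1$. Let $P\subset\mathbb R^L$ be a $d$-dimensional subspace spanned by rational vectors, and let $k\in\mathbb N$. Define $\Gamma_{P,k}$ as the set of $(z,\omega)\in\Gamma$ such that every $(z',\omega')\in\Gamma$ at distance less than $1/k$ satisfies
$$c(z',\omega)\le k|a'-a||z'-z|,\qquad\text{and}\qquad|\omega'-\omega|^2\le k\,c(z,\omega')\ \text{ if }\omega'-\omega\in P .$$
Both costs are continuous on $\Gamma\times\Gamma$ by Proposition 3(i). The complement of $\Gamma_{P,k}$ in $\Gamma$ is thus the projection of a $\sigma$-compact set, so $\Gamma_{P,k}$ is Borel.

At a regular point with $\nu\ge d$, the form $\mathcal D$ is positive definite on some such $P$. By Lemma 18 and (12), the countably many sets $\Gamma_{P,k}$ cover all these points.

Take two points of $\Gamma_{P,k}$ at distance less than $1/k$, with $\omega'-\omega\in P$. Using the second defining inequality at one point and the first at the other gives
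$$|\omega'-\omega|^2\le k\,c(z,\omega')\le k^2|a'-a|\,|z'-z|. \tag{14}$$

Suppose the claim about $z$ fails for some $\mathcal H^d$-null set $\mathcal N$. Then some $\Gamma_{P,k}\cap\{z\in\mathcal N\}$ contains a compact set $Y$ with $\pi(Y)>0$ and diameter less than $1/k$. Its projection $Y_\Omega$ on $\Omega$ is compact and has positive prior probability, hence positive Lebesgue measure.

On each affine plane parallel to $P$, (14) shows that the state is a Lipschitz function of $z\in\mathcal N$. So $Y_\Omega$ meets each such plane in an $\mathcal H^d$-null set. This contradicts Fubini's theorem.

Now suppose the claim about $a$ fails. Choose $Y$ in the same way inside $\{a\in\mathcal N,\ \operatorname{rank}D_\omega G=M\}$, with $Y_\Omega$ in an open ball whose closure lies in $\Omega$. On this ball, let $\bar p(\omega)$ be the maximum of $\Lambda(z,\omega)$ over the $z$-projection of $Y$. It becomes convex after adding a multiple of $|\omega|^2$.

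By Proposition 3(i), $\bar p(\omega)=\Lambda(z,\omega)$ on $Y$. Hence $D\bar p(\omega)=D_\omega\Lambda(z,\omega)$ at the points of $Y$ where $\bar p$ is differentiable. By Alexandrov's theorem, we may shrink $Y$, keeping it compact and of positive probability, so that
$$D_\omega W(a,\omega)+D_\omega G(a,\omega)^\top x$$
is a Lipschitz function of $\omega$ on $Y$. Since $D_\omega G$ has rank $M$ throughout the compact set $Y$, it follows that $|x'-x|\le C(|a'-a|+|\omega'-\omega|)$ on $Y$.

Substituting in (14) gives $|\omega'-\omega|\le C|a'-a|$ whenever $\omega'-\omega\in P$. The same application of Fubini's theorem gives a contradiction. Q.E.D.

**Proof of Theorem 6(ii).** Fix $n$ and $k$, and write $m=m_n$. Let $Y$ be the set of values $y$ of $z_n$ at regular points for which $H_n(y)$ has exactly $k$ negative eigenvalues on $K_n(y)$. It suffices to cover $Y$ by countably many Lipschitz images of $\mathbb R^{m-k}$. The claim for $z$ then follows by taking products over $n$, and the claim for $a$ by projecting.

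Let $y,y'\in Y$ and $\Delta=y'-y$, and take a balanced family at $y$. As $\Delta\to0$, Proposition 3(i) gives
$$0\ge\sum_i\alpha_i\big(\Lambda(y',z^i_{-n},\omega^i)-\Lambda(z^i,\omega^i)\big)=\tfrac12\Delta^\top H_n(y)\Delta+o(|\Delta|^2). \tag{15}$$
Also, uniformly over unit vectors $v\in K_n(y')$,
$$0=\sum_i\alpha_i\,v^\top s_n(y',z^i_{-n},\omega^i)=v^\top H_n(y)\Delta+o(|\Delta|). \tag{16}$$

For each $y\in Y$, choose a $k$-dimensional subspace $V(y)\subset K_n(y)$ on which $H_n(y)$ is negative definite. Its $H_n(y)$-orthogonal complement contains an $m$-dimensional subspace $U(y)$ on which $H_n(y)$ is positive definite. Let $\Theta(y)$ be the Euclidean orthogonal projection with kernel $V(y)\oplus U(y)$. It has rank $m-k$.

Suppose that $y'\to y$ in $Y\setminus\{y\}$, that $V(y')\to V(y)$ in the Grassmannian, and that $\Delta/|\Delta|\to e$. By (16), $e$ is $H_n(y)$-orthogonal to $V(y)$. If $\Theta(y)e=0$, then $e\in U(y)$, contradicting (15). By compactness of the unit sphere, there is therefore an integer $j=j(y)$ such that
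$$|\Theta(y)(y'-y)|\ge|y'-y|/j$$
for all $y'\in Y$ with $|y'-y|<1/j$ and $\operatorname{dist}(V(y'),V(y))<1/j$.

Split $Y$ into countably many sets on which $j$ is constant and $y$, $V(y)$ and $\Theta(y)$ vary by less than $1/(2j)$. Fix $y_0$ in one of these sets. Any two of its points satisfy $|\Theta(y_0)(y'-y)|\ge|y'-y|/(2j)$. The set is thus the image of a subset of $\mathbb R^{m-k}$ under a Lipschitz map, and this map extends to all of $\mathbb R^{m-k}$. Q.E.D.

**Proof of Corollary 7.** If $S$ has range $K^\perp$, then $\nu$ is the number of negative eigenvalues of $H$ on $H^{-1}K^\perp$. This space is the $H$-orthogonal complement of $K$. When $H$ is non-degenerate on $K$, the two spaces are complementary. Since $H$ has $M$ negative eigenvalues in total, $\nu+\kappa=M$.

For the last claim, (4) shows that the form $\mathcal D$ vanishes on the kernel of $D_\omega G$. So $\nu=M$ forces $\operatorname{rank}D_\omega G=M$, and Theorem 6(i) applies. Q.E.D.

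**Proof of Corollary 8.** The perturbation adds to $S(z,\omega)$ a constant $2M\times L$ matrix $T$, whose rows are those of $F$ and $B$. Matrices of rank less than $2M$ form a finite union of manifolds of codimension at least $L-2M+1$.

Fix $\omega$. The matrices $T$ for which $S(z,\omega)+T$ is rank deficient for some $z\in\mathbb R^{2M}$ lie in finitely many $C^1$ images of manifolds of dimension at most
$$2ML-(L-2M+1)+2M<2ML .$$
They form a null set. The set of all such pairs $(T,\omega)$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $T$, we find that for almost every $\omega$ the matrix $S(z,\omega)+T$ has rank $2M$ for all $z$. Then $\nu=M$ almost surely, and Corollary 7 applies. Q.E.D.

## C Private Persuasion: Proofs

**Proof of Theorem 9.** Fix an optimal design. By (4), $\mathcal D\succeq\mathcal D^0$. So $\nu=M$, and $a$ has a density.

Under (6), $D_{z_nz_n}\Lambda\succeq H_n^0$ everywhere. Therefore, with $\Delta_n=z_n'-z_n$,
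$$\Lambda(z_n',z_{-n},\omega)-\Lambda(z,\omega)\ge s_n(z,\omega)^\top\Delta_n+\tfrac12\Delta_n^\top H_n^0\Delta_n. \tag{17}$$
Take $z_n'\in Z_n$, average over a balanced family at $z_n$, and use Proposition 3(i). Values of $z_n$ at regular points are dense in $Z_n$, so
$$(z_n'-z_n)^\top H^0_n(z_n'-z_n)\le0\qquad\text{for all }z_n,z_n'\in Z_n. \tag{18}$$

Let $P$ be an $M$-dimensional subspace on which $\mathcal D^0$ is positive definite. Then $H^0$ is negative definite on the $M$-dimensional space $(H^0)^{-1}SP$. It is therefore positive definite on the $H^0$-orthogonal complement of this space, which contains $\ker S^\top$. So the closed cone $\{v:v^\top H^0v\le0\}$ meets $\ker S^\top$ only at zero. By (18),
$$|z'-z|\le C\,|S^\top(z'-z)|\qquad\text{for all }z,z'\in Z. \tag{19}$$

Now $\Lambda(z,\omega)=w(a)-x^\top Ra+z^\top S\omega$. Thus $p=\sup_{z\in Z}\Lambda(z,\cdot)$ defines a lower semicontinuous convex function on $\mathbb R^L$. It is finite on $\Omega_0$. The boundary of a convex set is Lebesgue-null, so $p$ is differentiable at $\omega$ almost surely. Proposition 3(i) then gives
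$$S^\top z=Dp(\omega)\quad\text{almost surely}. \tag{20}$$
By (19), $z$ is a function of $\omega$.

Given two optimal designs, choose between them by a coin toss that all audiences observe. The result is optimal, so its action is a function of $\omega$. The two designs therefore have the same map $a(\omega)$.

Finally, let $L=M$, so that $\mathcal D^0$ is positive definite. Use the optimal design $\sigma_n=a_n(\omega)$, for which $z$ is a function of $a$. Suppose that $(z,\omega)$ and $(z,\omega+h)$ are both regular. Their scores differ by $S_nh$. Summing (13) over $n$ gives $h^\top\mathcal Dh\le0$, so $h=0$. Q.E.D.

**Proof of Theorem 10.** Here $S^\top z=x$, so (20) reads $x=Dp(\omega)$. With $A_n^0=\lambda I$, inequality (18) reads
$$\lambda|a_n'-a_n|^2\le2(x_n'-x_n)^\top R_n(a_n'-a_n).$$
Thus $Z_n$ is the graph of a Lipschitz map $a_n=\varphi_n(x_n)$ over a closed set $X_n$. Extend $\varphi_n$ to a Lipschitz map on $\mathbb R^{m_n}$. Since $x_n$ determines $z_n$, we have $E[G_n\mid x_n]=0$. So the signals $x_n$ implement the policy.

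By Theorem 6, $z$ has dimension at least $M$. It is a Lipschitz function of $x$, so $x$ has a density. Almost surely, therefore, each $x_n$ is a Lebesgue density point of $X_n$ and a point of differentiability of $\varphi_n$.

By Proposition 3(i), $x$ maximizes $x'\mapsto w(\varphi(x'))+x'^\top(\omega-R\varphi(x'))$ over $\prod_nX_n$. At a density point the gradient must vanish, which is (8). Q.E.D.

**Proof of Theorem 11.** Let $q$ be the convex conjugate of $p$. Both $\omega$ and $x$ have densities. So, almost surely, the conclusion of Alexandrov's theorem holds for $p$ at $\omega$ and for $q$ at $x$. The two subdifferentials are inverse to each other. Hence $Dq(x)=\omega$, and $Q=D^2q(x)$ is the inverse of $D^2p(\omega)$ and is positive definite. Let $Q_n$ be its diagonal blocks, and let $J_n=D\varphi_n(x_n)$.

Let $z'\in Z$. The affine function $\Lambda(z',\cdot)$ has slope $x'$ and lies below $p$, so $\Lambda(z',\omega)\le x'^\top\omega-q(x')$. Since $p(\omega)=x^\top\omega-q(x)$,
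$$c(z',\omega)\ge q(x')-q(x)-\omega^\top(x'-x)\ge0. \tag{21}$$
Now take $z'=(z_n',z_{-n})$ with $z_n'\in Z_n$. By (17) and (1),
$$E[c(z',\omega)\mid z_n]\le-\tfrac12\Delta_n^\top H_n^0\Delta_n\le(x_n'-x_n)^\top\big(\varphi_n(x_n')-\varphi_n(x_n)\big). \tag{22}$$

Fix a unit vector $e$. Since $x_n$ is a density point, we can let $x_n'\to x_n$ within $X_n$ with limiting direction $e$. Divide (21) and (22) by $|x_n'-x_n|^2$ and apply Fatou's lemma under the conditional law. This gives $\frac12E[e^\top Q_ne\mid z_n]\le e^\top J_ne$. In other words,
$$E[Q_n\mid z_n]\preceq T_n:=J_n+J_n^\top .$$
In particular, $T_n$ is positive definite and $E[\operatorname{tr}(T_n^{-1}Q_n)]\le m_n$.

We use two determinant inequalities (Horn and Johnson, 2013, Section 7.8). Fischer's inequality states that $\det Q\le\prod_n\det Q_n$ for positive definite $Q$. The Ostrowski–Taussky inequality states that if a real matrix has a positive definite symmetric part, then its determinant is at least that of the symmetric part. Thus $\det(2J_n)\ge\det T_n>0$.

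The map $a(\omega)=\varphi(Dp(\omega))$ is one-to-one on a set of probability one, and Lipschitz on each of countably many sets that together have probability one. The area formula gives $\rho(a(\omega))/\mu_0(\omega)=\det Q/\prod_n\det J_n$ almost surely. Therefore
$$\left(\frac{\rho(a(\omega))}{\mu_0(\omega)}\right)^{1/M}\le2\Big(\prod_n\det(T_n^{-1}Q_n)\Big)^{1/M}\le\frac2M\sum_n\operatorname{tr}(T_n^{-1}Q_n).$$
The last step is the arithmetic–geometric mean inequality for the eigenvalues, which are positive. Taking expectations proves (9). Jensen's inequality gives the entropy bound, and Example 15 shows sharpness. Q.E.D.

## D A Single Action: Proofs

**Lemma 20.** *Let $\Omega$ be connected and let $\Psi$ be real analytic on $\mathbb R^k\times\Omega$. Let $\mathcal N\subset\mathbb R^k$ satisfy $\mathcal H^1(\mathcal N)=0$, and suppose that $\Psi(\xi,\cdot)\not\equiv0$ for each $\xi\in\mathcal N$. Then $\{\omega:\Psi(\xi,\omega)=0\text{ for some }\xi\in\mathcal N\}$ is Lebesgue-null.*

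**Proof.** At each such zero $(\xi,\omega)$, take a non-vanishing $\omega$-derivative of $\Psi$ of lowest order. This gives a multi-index $\gamma$ and a coordinate $j$ with $\partial^\gamma_\omega\Psi=0$ and $\partial_{\omega_j}\partial_\omega^\gamma\Psi\ne0$. By the implicit function theorem, these zeros are covered by countably many smooth graphs $\omega_j=\psi(\xi,\omega_{-j})$.

The set in question therefore lies in countably many Lipschitz images of bounded subsets of $\mathcal N\times\mathbb R^{L-1}$. These subsets are $\mathcal H^L$-null. Indeed, we can cover $\mathcal N$ by balls of radii $r_i$ with $\sum r_i$ arbitrarily small. The product of the $i$-th ball with a fixed cube is covered by $O(r_i^{1-L})$ balls of radius $r_i$. Q.E.D.

**Proof of Theorem 16.** The upper bound is Theorem 6(ii), which also settles the case $\kappa=1$. Let $\mathcal N\subset\mathbb R$ be a Borel null set. We must show that it has probability zero that $a\in\mathcal N$ while $H$ is positive definite on $K$ or $K=\{0\}$.

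Apply Lemma 20 with $\xi=a$ and $\Psi=G\,|D_\omega G|^2$. It allows us to restrict attention to regular points with $G\ne0$ and $D_\omega G\ne0$.

Suppose first that $K\ne\{0\}$. Since $S\ne0$ and its range lies in $K^\perp$, that range is the line $K^\perp$. Corollary 7 gives the claim on this event.

Suppose next that $K=\{0\}$. The form $H^{-1}$ is indefinite, so by (13) the scores at regular points with a given $z$ lie on one line. Hence
$$b=-\partial_a\Lambda(z,\omega)/G(a,\omega)$$
depends only on $z$. (For $L=1$, this is the first-order condition of Kolotilin, Corrao and Wolitzky, 2023.)

For $z'\in Z$ with $|z'-z|\le1$, Lemma 18 gives $|x'-x-b(a'-a)|\le C|a'-a||z'-z|$. It follows that, for some integer $k$ depending on $z$,
$$|z'-z|\le k|a'-a|,\qquad|x'-x-b(a'-a)|\le k|a'-a|^2 .$$
Split the relevant values of $z$ into countably many sets of diameter at most one on which $k$ is constant. For two distinct points of one set, the first inequality shows that $a'\ne a$. Applying the second at both points gives $|b'-b|\le2k|a'-a|$.

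So on each set, $(a,x,b)$ is a Lipschitz function of $a$. The triples $\xi=(a,x,b)$ with $a\in\mathcal N$ therefore form an $\mathcal H^1$-null set. The state is a zero of $\Psi(\xi,\cdot)=\partial_a\Lambda(z,\cdot)+b\,G(a,\cdot)$. This function does not vanish identically, because $(1,b)\notin K$. Lemma 20 gives the claim on this event.

Finally, suppose that $K\ne\{0\}$ at some $z$. Since $G(a,\cdot)\not\equiv0$, the function $\partial_aW(a,\cdot)+x\,\partial_aG(a,\cdot)$ is then a multiple of $G(a,\cdot)$. The last hypothesis of the theorem excludes this. Under it, $K=\{0\}$ everywhere and the action has a density. Q.E.D.
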